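# A Maximal Inequality for Learning from Strongly Mixing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a hypothesis class can be learned from a stationary time series whose strong mixing coefficients decay like $k^{-a}$. In the worst case, learning a class of $p$ classifiers to a fixed accuracy takes $2^{(1+o(1))\sqrt{(2/a)\log_2 p}}$ observations. Earlier upper bounds were polynomial in $p$, while $O(\log p)$ observations suffice for independent or $\beta$-mixing data. We also obtain the rate $n^{-1/2}$ and a uniform central limit theorem for every bounded class with polynomial bracketing numbers, as soon as $a>1$. Earlier general results required $a$ to grow with the dimension of the class. These conclusions extend to bracketing entropy $o(\log^2(1/\varepsilon))$, and can fail at entropy $O(\log^2(1/\varepsilon))$.

## 1 Introduction

Guarantees for empirical risk minimisation usually rest on the uniform convergence of sample averages. For independent observations, a class of $p$ hypotheses can be learned from $O(\log p)$ examples [6], and a bound on the bracketing entropy gives a uniform central limit theorem [17]. This theory has been carried over to $\beta$-mixing time series, which can be coupled with independent blocks. Rates of convergence are given in [23, 12], and central limit theorems in [3, 10]. For bounded classes, the limit theorems hold under a decay $k^{-a}$ with any $a>1$, regardless of the dimension of the class.

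Much less is known under strong mixing, also called $\alpha$-mixing, which is the weakest of the classical mixing conditions. Countable Vapnik–Chervonenkis (VC) classes obey the uniform law of large numbers for every ergodic process [1], but that result carries no rate. Rates are usually obtained by bounding the tail of a single average and then taking a union bound. This works well when the coefficients decay geometrically [15, 20]. When they decay like $k^{-a}$, a single average of $n$ terms may deviate by a constant with probability of order $n^{-a}$ [18], and the union bound asks for $p^{1/a}$ observations.

For infinite classes, this approach ties the mixing rate to the size of the model. The central limit theorem of Andrews and Pollard [2] assumes that, for some even integer $Q$ and some $\gamma>0$,
$$
\sum_k k^{Q-2}\alpha(k)^{\gamma/(Q+\gamma)}<\infty,\qquad \int_0^1 x^{-\gamma/(2+\gamma)}N_2(x)^{1/Q}\,dx<\infty ,
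$$
where $N_2$ is the $L_2$ bracketing number. If $N_2(x)\asymp x^{-d}$ and $\alpha(k)\asymp k^{-a}$, this forces $a>d-1$. Later refinements [4, 16] keep a trade-off of the same kind. Rio [18, Chapters 7 and 8] showed that $a>1$ suffices for two special families: orthants in $\mathbb R^d$, and classes contained in suitable Hilbert ellipsoids. To our knowledge, it has remained open whether $a>1$ suffices for general parametric classes, and how the sample size must grow with $p$ for finite ones.

Our starting observation is that a union bound applies the mixing assumption to one function at a time, although the assumption constrains all the functions jointly. A function that deviates on a long interval tends to deviate on both of its halves. The overlap between the deviations on the two halves can be measured by an inner product of feature vectors, and strong mixing controls inner products with no dependence on the dimension. We therefore gain a factor each time the interval doubles, and these factors multiply.

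The main result is a maximal inequality in which a class of size $p$ costs a factor $\exp(C\sqrt{\log p})$. This is smaller than every power of $p$, so chaining removes the dimension from the mixing condition. We also find the exact threshold for finite classes: $n$ observations control $2^{(a/2+o(1))\log_2^2 n}$ functions, and no more. The lower bound applies to every learning rule.

Several ingredients are classical. The covariance inequality in Hilbert space is due to Dehling and Philipp [9]. Induction by doubling is the standard route to moment bounds for real $\rho$-mixing sequences; see [19]. Our features are given by the Mazur map from $\ell_q$ to $\ell_2$, which Matoušek [14] used in a similar way for expander graphs. The lower bounds use the Fock space representation of a Poisson process [13] and the tensorisation of maximal correlation [7].

Section 2 reviews strong mixing and bracketing, and introduces the process behind the lower bounds. Section 3 states the main theorems. Section 4 applies them to finite hypothesis classes and to parametric models. The appendices contain an informal account of the argument and the proofs.

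## 2 Background

We write $\log$ for the natural logarithm, $\lg$ for $\log_2$, and $\|Z\|_r=(E|Z|^r)^{1/r}$.

**Strong mixing.** For $\sigma$-fields $\mathcal A,\mathcal B$, let
$$
\alpha(\mathcal A,\mathcal B)=\sup_{F\in\mathcal A,\,G\in\mathcal B}|\mathbb P(F\cap G)-\mathbb P(F)\mathbb P(G)|,
$$
and let $\rho(\mathcal A,\mathcal B)$ be the supremum of the correlations between elements of $L_2(\mathcal A)$ and $L_2(\mathcal B)$. For a stationary process $(X_t)_{t\in\mathbb Z}$, the numbers $\alpha(k)$ and $\rho(k)$ are these coefficients for $\sigma(X_t:t\le0)$ and $\sigma(X_t:t\ge k)$. The observations may take values in any measurable space, and their marginal law is denoted by $P$. We work under the following assumption throughout.

*Mixing assumption:* $(X_t)$ is stationary, and $\alpha(k)\le Ak^{-a}$ for all $k\ge1$, where $a,A>0$.

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $a$, $A$ and the other fixed exponents in the statement.

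We use three standard facts.

- **(F1)** If $Y$ is $\mathcal A$-measurable and $Z$ is $\mathcal B$-measurable, then $|\mathrm{Cov}(Y,Z)|\le4\alpha(\mathcal A,\mathcal B)\|Y\|_\infty\|Z\|_\infty$ [11].
- **(F2)** For a bounded, centred, real stationary sequence with $\sum_k\alpha(k)<\infty$, the partial sums divided by $\sqrt n$ converge in law to a centred, possibly degenerate, normal variable [11].
- **(F3)** We have $\alpha\le\rho$. For countably many independent stationary processes, the coefficient $\rho(k)$ of the joint process is the supremum of the individual coefficients [7, Sections 1 and 5].

**Empirical processes.** For a class $\mathcal F$ of measurable functions, put
$$
S_nf=\sum_{t=1}^n\big(f(X_t)-Pf\big),\qquad D_n(\mathcal F)=\frac1n\,E\sup_{f\in\mathcal F}|S_nf| ,
$$
with outer expectation if necessary. We call $\mathcal F$ *Donsker* if $S_n/\sqrt n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight Gaussian process.

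An $\varepsilon$-bracket is a pair of measurable functions $0\le g\le g'\le1$ with $P(g'-g)\le\varepsilon$. It contains $f$ if $g\le f\le g'$. For a $[0,1]$-valued class, $N(\varepsilon)$ is the least number of $\varepsilon$-brackets needed to cover it. Measuring brackets in $L_2(P)$ changes $\varepsilon$ by at most a square.

**The covering process.** Place intervals on $\mathbb Z$ according to a Poisson process, with lengths that have a log-normal tail. Record $0$ at the covered sites and $1$ elsewhere. A subsampled version of this process has long runs of zeros and small maximal correlations.

**Lemma 1.** *Let $A>0$ and $a'>a>0$. There is a stationary $\{0,1\}$-valued process $(\xi_t)$ with $\mathbb P(\xi_0=1)=1/2$ such that, for all $k,n\ge1$,*
$$
\rho(k)\le Ak^{-a},\qquad \mathbb P(\xi_1=\dots=\xi_n=0)\ge c\,2^{-(a'/2)\lg^2n}.
$$

The proof is in Appendix C.4. By (F3), countably many independent copies of $(\xi_t)$, together with an independent i.i.d. sequence, jointly satisfy the mixing assumption.

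## 3 Uniform convergence under polynomial strong mixing

This section states the upper bounds and then the matching lower bounds. The proofs are in Appendix C. We start with the maximal inequality.

**Theorem 1.** *Let $b>1/(a+1)$ and $p\ge2$. Let $\mathcal F$ consist of at most $p$ functions, each satisfying $|f|\le1$ and $P|f|\le\delta$, where $0<\delta\le1$. Put $\sigma=\delta^{(a-1)/(2a)}$ if $a>1$, and $\sigma=0$ if $a\le1$. Then, for all $n\ge1$,*
$$
\Big\|\max_{f\in\mathcal F}|S_nf|\Big\|_{a+1}\le e^{C\sqrt{\log p}}\,\big(\sigma\sqrt n+n^b\big).
$$

For $a>1$, the bound improves by a power of $\delta$ on small functions. In a chaining argument, this gain outweighs the cost of polynomially many brackets, whatever the degree of the polynomial.

**Theorem 2.** *Let $\mathcal F$ be a class of $[0,1]$-valued functions.*

*(i) If $a>1$, then for all $n\geq 1$,*
$$
\sqrt n\,D_n(\mathcal F)\le K(\mathcal F):=\sum_{l\ge0}2^{-cl}\exp\Big(C\sqrt{\log (2N(2^{-l}))}\Big).
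$$
*If $K(\mathcal F)<\infty$, then $\mathcal F$ is Donsker. In particular, this holds when $\log N(\varepsilon)=o(\log^2(1/\varepsilon))$.*

*(ii) If $a\le1$ and $\log N(\varepsilon)=o(\log^2(1/\varepsilon))$, then $D_n(\mathcal F)\le n^{-a/(a+1)+o(1)}$.*

*(iii) For any $a>0$, if $\log N(\varepsilon)=O(\log^2(1/\varepsilon))$, then $D_n(\mathcal F)=O(n^{-\theta})$ for some $\theta>0$.*

The condition $a>1$ in (i) is needed even for a single bounded function [8]. The exponent in (ii) is the one obtained by Yu [23] under $\beta$-mixing.

For finite classes and a fixed accuracy, the leading constant can be identified. Let $\bar D(n,p)$ be the supremum of $D_n(\mathcal F)$ over all processes satisfying the mixing assumption and all classes of at most $p$ functions with values in $[0,1]$.

**Theorem 3.** *Fix $\zeta\in(0,1)$, and let $p=p_n$ and $n\to\infty$.*

*(i) If $\lg p\le(1-\zeta)\frac a2\lg^2n$, then $\bar D(n,p)\to0$.*

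*(ii) If $\lg p\ge(1+\zeta)\frac a2\lg^2n$, then $\liminf\bar D(n,p)\ge1/2$.*

By (ii), the left side of Theorem 1 can be of order $n$ when $n=e^{c\sqrt{\log p}}$. Thus, for $b<1$, the factor $e^{C\sqrt{\log p}}$ is optimal up to the value of $C$.

The last theorem shows that the squared logarithm in Theorem 2 is also unavoidable.

**Theorem 4.** *Let $p_1,p_2,\dots$ be positive integers. There are a process satisfying the mixing assumption and a countable class $\mathcal F$ of indicator functions such that $N(2^{-l})\le1+p_1+\dots+p_l$ for all $l\ge0$, and*
$$
\mathbb P\Big(\frac1n\sup_{f\in\mathcal F}|S_nf|\ge2^{-l-1}\Big)\ge c\qquad\text{whenever } l,n\ge1 \text{ and }\lg p_l\ge a\lg^2n .
$$

For $\theta>0$, take $p_l=\lceil2^{al^2/\theta^2}\rceil$ and $l=\lceil\theta\lg n\rceil$. The resulting class has $\log N(\varepsilon)=O(\log^2(1/\varepsilon))$ and $D_n(\mathcal F)\ge cn^{-\theta}$ for $n\ge 2$. It is not Donsker if $\theta<1/2$. So $o$ cannot be replaced by $O$ in parts (i) and (ii) of Theorem 2.

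If instead $l^{-2}\lg p_l$ tends to infinity, however slowly, then for every $\theta>0$ the same lower bound holds for all large $n$. No polynomial rate is then possible, so part (iii) is sharp as well.

## 4 Applications to Learning

We now observe a stationary sequence of labelled examples that satisfies the mixing assumption. The risk of a hypothesis is its expected loss under the marginal law. Its excess risk is measured against the best member of the class. If $\mathcal F$ is the class of losses, an empirical risk minimiser has expected excess risk at most $2D_n(\mathcal F)$.

### 4.1 Sample Complexity for Finite Classes

Consider binary classification with the zero-one loss. Let $n^*(p,\varepsilon)$ be the least $n$ with the following property: every class of at most $p$ classifiers has a learning rule that uses $n$ consecutive examples and has expected excess risk at most $\varepsilon$ for every such process. The rule may be randomised and may return a classifier outside the class.

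**Proposition 1.** *Fix $a,A>0$ and $\varepsilon\in(0,1/2)$. As $p\to\infty$,*
$$
\lg n^*(p,\varepsilon)=(1+o(1))\sqrt{\frac2a\lg p}.
$$
*Empirical risk minimisation attains the upper bound. The lower bound holds even when the labels are given by a member of the class.*

*Proof.* Put $L=\sqrt{(2/a)\lg p}$ and fix $\zeta\in(0,1)$. By Theorem 3(i), $\lceil2^{(1+\zeta)L}\rceil$ examples suffice when $p$ is large.

For the lower bound, a rule may ignore examples, so it is enough to treat $n=\lfloor2^{(1-\zeta)L}\rfloor$. Take the process of Lemma 1 with $a'=a/(1-\zeta)$, and let $\mu$ be the law of $(\xi_1,\dots,\xi_n)$. Then $\mu(0)\ge cp^{-(1-\zeta)}$.

The inputs lie in $\{0,1\}^p$, and the classifiers are $h_j(x)=x_j$. Let the labels $Y_t$ be i.i.d. fair bits, and let $(\xi_{t,j})_t$, $j\le p$, be copies of $(\xi_t)$, independent of each other and of the labels. For a target index $i$, set
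$$
X_{t,i}=Y_t,\qquad X_{t,j}=Y_t\oplus\xi_{t,j}\quad(j\ne i).
$$
For each $i$, the examples satisfy the mixing assumption by (F3). Each input is uniform on the cube and is labelled by $h_i$.

Draw $i$ uniformly. The sample is equivalent to the labels together with the error patterns $e_j=(X_{t,j}\oplus Y_t)_{t\le n}$. Its likelihood under $i$ is
$$
2^{-n}\,\mathbf 1\{e_i=0\}\,\mu(0)^{-1}\prod_{j\le p}\mu(e_j).
$$
The posterior of $i$ is therefore uniform on $V=\{j:e_j=0\}$.

The functions $(-1)^{h_j}$ are orthonormal on the cube. By Bessel's inequality and Cauchy–Schwarz, any $\pm1$-valued function has average correlation at most $|V|^{-1/2}$ with those indexed by $V$. Every rule thus has posterior risk at least $\frac12-\frac12|V|^{-1/2}$. Finally, $|V|-1$ is binomial with mean $(p-1)\mu(0)\to\infty$. Hence, for large $p$, every rule has expected risk greater than $\varepsilon$ for some target. ∎

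### 4.2 Rates for Parametric Classes

Suppose that $[0,1]$-valued losses $f_\vartheta$ are indexed by the unit ball of $\mathbb R^d$, and that $|f_\vartheta(x)-f_{\vartheta'}(x)|\le\Lambda(x)\|\vartheta-\vartheta'\|$ with $P\Lambda<\infty$. A net of the ball gives $N(\varepsilon)\le(1+4P\Lambda/\varepsilon)^d$. This covers neural networks with bounded inputs and weights, Lipschitz activations, and a bounded Lipschitz loss.

**Proposition 2.** *Let $a>1$, $B\ge2$ and $d\in\mathbb N$. If $N(\varepsilon)\le(B/\varepsilon)^d$ for $0<\varepsilon\le1$, then $\mathcal F$ is Donsker and*
$$
D_n(\mathcal F)\le \frac{\exp\big(C(d+\sqrt{d\log B})\big)}{\sqrt n}.
$$
*For $B=4$ and every $d\ge16a$, some such class and process satisfy $\sup_n\sqrt n\,D_n(\mathcal F)\ge c\,2^{d/(16a)}$.*

*Proof.* We have $\sqrt{\log(2N(2^{-l}))}\le\sqrt{2d\log B}+\sqrt{dl}$. With the constants of Theorem 2(i), $C\sqrt{dl}\le\frac12cl\log2+C'd$. Summing the resulting geometric series gives the upper bound.

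For the lower bound, use Theorem 4 with $p_l=2^{dl}$. Then $N(\varepsilon)\le2(2/\varepsilon)^d\le(4/\varepsilon)^d$. The choices $l=\lfloor d/(16a)\rfloor$ and $n=2^{4l}$ satisfy $\lg p_l\ge a\lg^2n$, and give $\sqrt n\,D_n(\mathcal F)\ge c2^l$. ∎

The dimension therefore affects neither the required mixing rate nor the exponent of $n$. For $B=4$, the best constant valid for all $n$ is $e^{\Theta(d)}$, compared with $O(\sqrt d)$ for independent data.

## Appendix A. An Introduction to the Doubling Argument

This appendix is informal and is not used in the proofs.

Take $p$ classifiers, each of risk $1/2$, and let $V_I$ be the set of those that make no mistake on a time interval $I$. Let $I'$ and $I''$ have length $m$ and be separated by a small fraction of $m$. Suppose that $V_{I'}$ and $V_{I''}$ have at most $M$ elements each.

The size of $V_{I'}\cap V_{I''}$ is the inner product of two indicator vectors of norm at most $\sqrt M$. Its expectation is therefore within $O(m^{-a}M)$ of its value for independent intervals. That value is also $O(m^{-a}M)$, since any one classifier survives an interval with probability $O(m^{-a})$.

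Passing from length $2^j$ to length $2^{j+1}$ thus multiplies the number of survivors by about $2^{-aj}$. After $J=\lg n$ steps, about $p\,2^{-aJ^2/2}$ remain, which is the threshold in Theorem 3. A union bound collects only the last of these factors. The covering process is designed to lose no more than this factor at each doubling.

## Appendix B. Comparison with $\beta$-mixing

Suppose that the observations lie in a standard Borel space. The coefficient $\beta(k)$ is the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge k}$ and the product of their laws.

Berbee's coupling [5] replaces the observations in each residue class modulo $k$ by i.i.d. ones, and alters each observation with probability at most $\beta(k)$. For $p$ functions with values in $[0,1]$, Hoeffding's maximal inequality then gives
$$
D_n(\mathcal F)\le\beta(k)+\sqrt{\frac{k\log(2p)}{2n}} .
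$$
For any fixed rate $\beta(k)\to0$, a fixed accuracy therefore needs only $O(\log p)$ observations. By Proposition 1, no power of $\log p$ suffices under polynomial strong mixing.

The difference comes from (F3). Adding independent coordinates leaves $\rho(k)$ unchanged, whereas $\beta(k)$ may increase to one.

## Appendix C. Proofs

Absolute values, powers, minima and inequalities between vectors are understood coordinatewise.

### C.1 Proof of Theorem 1

We first record the covariance inequality of [9], with a constant that we do not optimise. The argument is a standard proof of Grothendieck's inequality.

**Lemma 2.** *Let $U$ and $V$ take values in the unit ball of a separable real Hilbert space, and be measurable with respect to $\mathcal A$ and $\mathcal B$ respectively. Then*
$$
|E\langle U,V\rangle-\langle EU,EV\rangle|\le24\,\alpha(\mathcal A,\mathcal B).
$$

*Proof.* Denote the difference by $\mathrm{Cov}(U,V)$. Let $\Gamma\le2$ be the supremum of its absolute value over all such spaces and variables.

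Multiplying the coordinates of a vector by independent standard normal variables and summing defines a linear isometry $g$ into $L_2(\Omega')$, where $\Omega'$ is an auxiliary probability space. Let $T$ clip real numbers to $[-\sqrt3,\sqrt3]$. Since $|z-Tz|\le z^2/(4\sqrt3)$, every $u$ in the unit ball satisfies
$$
\|gu-Tgu\|_{L_2(\Omega')}\le1/4,\qquad \|Tgu\|_{L_2(\Omega')}\le1 .
$$
By bilinearity,
$$
\mathrm{Cov}(U,V)=\mathrm{Cov}(TgU,TgV)+\mathrm{Cov}(gU-TgU,gV)+\mathrm{Cov}(TgU,gV-TgV).
$$
The first term is an average over $\Omega'$ of scalar covariances, each at most $12\alpha(\mathcal A,\mathcal B)$ in absolute value by (F1). Each of the other terms is at most $\Gamma/4$ in absolute value. Hence $\Gamma\le12\alpha(\mathcal A,\mathcal B)+\Gamma/2$. ∎

In the rest of this subsection, $\mathbb R^p$ carries the normalised norms $|z|_q=(p^{-1}\sum_i|z_i|^q)^{1/q}$ and the inner product associated with $|\cdot|_2$. The next lemma is the central step. It bounds the sum of two nearly independent blocks by little more than $2^{1/r}$ times one block, with no dependence on $p$.

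**Lemma 3.** *Let $q\ge r>1$ and $0<\eta<1$. Let $U,V$ be identically distributed random vectors in $\mathbb R^p$, with $|U_i|\le M$ and $E|U_i|\le s$ for every $i$. Put $\alpha=\alpha(\sigma(U),\sigma(V))$ and $x=\big\||U|_q\big\|_r$. Then*
$$
\big\||U+V|_q\big\|_r\le(2^{1/r}+3\eta)\,x+\eta^{-2q}\Big(\frac r{r-1}\,s+24M\alpha^{1/r}\Big).
$$

*Proof.* Let $u=|U|_q$, $v=|V|_q$ and $w=\big|\min(|U|,|V|)\big|_q$. Since $|U+V|\le\max(|U|,|V|)+\min(|U|,|V|)$ and $q\ge r$,
$$
|U+V|_q\le(u^q+v^q)^{1/q}+w\le(u^r+v^r)^{1/r}+w .
$$
It follows that
$$
\big\||U+V|_q\big\|_r\le2^{1/r}x+\|w\|_r. \tag{1}
$$

To bound the tail of $w$, fix $T>0$ and define the feature map
$$
\phi(z)=\big(|z|/|z|_q\big)^{q/2}\ \text{ if }|z|_q>T,\qquad \phi(z)=0\ \text{ otherwise}.
$$
Its values are nonnegative, and $|\phi(z)|_2\le1$. Suppose that $w>T$ and $u,v\le T/\eta$. Then $u,v\ge w>T$, and
$$
\langle\phi(U),\phi(V)\rangle\ge\frac{w^q}{(uv)^{q/2}}\ge\eta^q .
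$$
Markov's inequality and Lemma 2 give
$$
\mathbb P(w>T)\le2\,\mathbb P(u>T/\eta)+\eta^{-q}\big(|E\phi(U)|_2^2+24\alpha\big). \tag{2}
$$

Let $y=|U|/u$ on $\{u>T\}$ and $y=0$ elsewhere, so that $\phi(U)=y^{q/2}$. By Cauchy–Schwarz,
$$
\big(Ey_i^{q/2}\big)^2\le Ey_i\cdot Ey_i^{q-1}\le\frac sT\,Ey_i^{q-1}.
$$
Jensen's inequality gives $p^{-1}\sum_iy_i^{q-1}\le|y|_q^{q-1}=\mathbf 1\{u>T\}$. Therefore
$$
|E\phi(U)|_2^2\le\frac sT\,\mathbb P(u>T).
$$

Insert this in (2), and integrate against $rT^{r-1}dT$ over $(0,M)$. Since $w\le M$ and $Eu^{r-1}\le x^{r-1}$,
$$
Ew^r\le2\eta^rx^r+\eta^{-q}\frac r{r-1}\,s\,x^{r-1}+24\eta^{-q}\alpha M^r .
$$
For $z\ge0$ we have $zx^{r-1}\le\eta^rx^r+\eta^{-r(r-1)}z^r$, as is seen by comparing $z$ with $\eta^rx$. Apply this to the middle term and take $r$-th roots:
$$
\|w\|_r\le3\eta x+\eta^{-q-r+1}\frac r{r-1}\,s+24\eta^{-q/r}M\alpha^{1/r}.
$$
Together with (1) and $q\ge r$, this proves the lemma. ∎

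We also need a bound for a single function. With the notation of Theorem 1, put $s(n)=\sigma\sqrt n+n^b$.

**Lemma 4.** *Every $f\in\mathcal F$ satisfies $E|S_nf|\le Cs(n)$.*

*Proof.* By (F1) and $Pf^2\le\delta$, the covariance at lag $k\geq 1$ is at most $\min(\delta,4Ak^{-a})$ in absolute value. If $a>1$, splitting the sum of covariances at $k=\delta^{-1/a}$ gives $E(S_nf)^2\le Cn\delta^{1-1/a}$, which suffices.

If $a\le1$, choose $a_0\in(0,1)$ with $a_0\le a$ and $1/(1+a_0)\le b$. Let $k=\lceil n^{1/(1+a_0)}\rceil$. Split $S_nf$ into at most $2n/k$ sums $B_i$ over consecutive blocks of length $k$, the last possibly shorter. The covariance bound gives $EB_i^2\le Ck^{2-a_0}$.

Put $B_i'=E[B_i\mid X_t,\ t\le(i-2)k]$. By (F1),
$$
E|B_i'|=\mathrm{Cov}(\operatorname{sign}B_i',B_i)\le8k\alpha(k).
$$
The variables $B_i-B_i'$ with indices of the same parity are orthogonal. Hence
$$
E|S_nf|\le C\sqrt{nk^{1-a_0}}+Cnk^{-a_0}\le Cn^{1/(1+a_0)}\le Cn^b.
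$$
This proves the lemma. ∎

*Proof of Theorem 1.* If $a>1$, we may assume that $b\le1/2$, since decreasing $b$ strengthens the claim. In both cases, we then have $s(m)\le(m/n)^bs(n)$ for $m\le n$.

Put $r=a+1$ and let $q\ge r$. Repeating functions if necessary, regard $S_n=(S_nf)_f$ as a vector in $\mathbb R^p$, and let $x_n=\big\||S_n|_q\big\|_r$. Since $b>1/r$, we can choose $\eta,\theta\in(0,1/4)$, depending only on $a$ and $b$, such that
$$
\lambda:=(2^{1/r}+3\eta)2^{-b}+(2\theta)^b<1 .
$$

For $n\ge2/\theta$, set $m=\lfloor(1-\theta)n/2\rfloor$ and $k=n-2m$. Then $1\le m\le n/2$ and $\theta n\le k\le2\theta n$. Let $U$ and $V$ be the sums over the first and the last $m$ observations.

Lemma 3 applies with $M=n$ and $\alpha\le A(\theta n)^{-a}$. By Lemma 4, we may take $s=Cs(n)$. Moreover, $M\alpha^{1/r}\le Cn^{1/r}\le Cs(n)$. Adding the $k$ middle observations by the triangle inequality gives
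$$
x_n\le(2^{1/r}+3\eta)x_m+x_k+C_1\eta^{-2q}s(n), \tag{3}
$$
where $C_1$ does not depend on $p$, $q$, $\delta$ or $n$.

Let $K_q=\max\{4/\theta,\ C_1\eta^{-2q}/(1-\lambda)\}$. For $n<2/\theta$, we have $x_n\le2n\le K_qs(n)$. For larger $n$, induction and (3) give
$$
x_n\le(\lambda K_q+C_1\eta^{-2q})s(n)\le K_qs(n).
$$
Since $\max_i|z_i|\le p^{1/q}|z|_q$ and $K_q\le e^{Cq}$,
$$
\Big\|\max_f|S_nf|\Big\|_r\le\exp\Big(\frac{\log p}q+Cq\Big)s(n).
$$
The choice $q=r+\sqrt{\log p}$ completes the proof. ∎

### C.2 Proof of Theorem 2

*Part (i).* We may assume that all bracketing numbers are finite. Put $H_l=\log(2N(2^{-l}))$, $c=(a-1)/(4a+4)$ and $b=1/2-c$. Then $b>1/(a+1)$ and $c\le(a-1)/(2a)$.

For each $l$, fix a minimal cover by $2^{-l}$-brackets, taking the bracket $[0,1]$ for $l=0$. Assign to each $f$ a bracket containing it. Write $g_lf$ for its lower end and $\Delta_lf$ for the difference of its two ends.

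Let $L=\lceil\lg n\rceil$. Since $0\le f-g_Lf\le\Delta_Lf$ and $nP\Delta_Lf\le1$, we have $|S_n(f-g_Lf)|\le|S_n\Delta_Lf|+1$. For $l_0\le L$, it follows that
$$
|S_n(f-g_{l_0}f)|\le\sum_{l=l_0+1}^L|S_n(g_lf-g_{l-1}f)|+|S_n\Delta_Lf|+1 .
$$

At level $l$ there are at most $e^{2H_l}$ distinct differences $g_lf-g_{l-1}f$. Each is bounded by $1$ and has $L_1(P)$ norm at most $3\cdot2^{-l}$. The functions $\Delta_Lf$ satisfy the same bounds with $l=L$. For $l\le L$ we have $2^l\le2n$, so $1\le n^b\le2\cdot2^{-cl}\sqrt n$. Applying Theorem 1 at each level, and absorbing constant factors by $H_l\ge\log2$, yields
$$
\frac1{\sqrt n}\,E\sup_f|S_n(f-g_{l_0}f)|\le\sum_{l\ge l_0}2^{-cl}e^{C\sqrt{H_l}} . \tag{4}
$$
Since $g_0f=0$, the case $l_0=0$ is the stated bound. The series converges if $H_l=o(l^2)$.

For the Donsker property we use [21, Theorems 1.5.4 and 1.5.6]. They give weak convergence to a tight limit under two conditions:

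- the finite-dimensional laws converge;
- for every $\varepsilon>0$, there is a finite partition of $\mathcal F$ such that, for all large $n$, the largest oscillation within a cell exceeds $\varepsilon$ with outer probability at most $\varepsilon$.

The first condition holds, with Gaussian limits, by (F2) and the Cramér–Wold device. For the second, partition $\mathcal F$ according to $g_{l_0}f$. Once $L\ge l_0$, the expected largest oscillation of $S_n/\sqrt n$ is at most twice the right side of (4). This tends to zero as $l_0\to\infty$ when $K(\mathcal F)<\infty$.

*Parts (ii) and (iii).* If $f$ lies in an $\varepsilon$-bracket $[g,g']$, then $S_ng-n\varepsilon\le S_nf\le S_ng'+n\varepsilon$. Apply Theorem 1 to the ends of the brackets. For any $b$ with $\max\{1/2,1/(a+1)\}<b<1$,
$$
D_n(\mathcal F)\le\varepsilon+2\exp\Big(C\sqrt{\log(2N(\varepsilon))}\Big)\,n^{b-1}.
$$
For (ii), take $\varepsilon=1/n$. The exponential factor is $n^{o(1)}$, and $b$ may be arbitrarily close to $1/(a+1)$.

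For (iii), take $\varepsilon=n^{-\theta}$. For large $n$, the exponential factor is at most $n^{C'\theta}$, where $C'$ depends on the class but not on $\theta$. Any $\theta\le(1-b)/(1+C')$ will do. ∎

### C.3 Proof of Theorem 3(i)

The sharp constant needs a more exact comparison between a sum and an inner product.

**Lemma 5.** *For $x,y\ge0$, $q>0$ and $0<\kappa\le1$,*
$$
\Big(\frac{x+y}2\Big)^q\le \exp\Big(\frac{\log^2\kappa}{2q}\Big)\Big[\kappa(x^q+y^q)+(xy)^{q/2}\Big].
$$

*Proof.* Assume $y\le x$, and put $t=q^{-1}\log(1/\kappa)$. If $y\le e^{-2t}x$, then $(x+y)/2\le xe^{-t}\cosh t$. Otherwise $y=e^{-2s}x$ with $0\le s<t$, and $(x+y)/2=\sqrt{xy}\cosh s\le\sqrt{xy}\cosh t$. Raise these bounds to the power $q$ and use $\cosh t\le e^{t^2/2}$. ∎

Fix $\varepsilon\in(0,1)$. In this subsection, constants may also depend on $\varepsilon$. All estimates are uniform over the process and the class.

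Let $J$ be the largest integer with $J^32^J\le n$, so that $J\sim\lg n$. Define
$$
m_j=2^j(J^2+j/2),\qquad 0\le j\le J .
$$
These are integers, and they satisfy $m_{j+1}=2m_j+2^j$ and $m_J/n\le2/J$.

**Lemma 6.** *For large $J$, every $[0,1]$-valued $f$ and every $j\le J$ satisfy $\mathbb P(|S_{m_j}f|>\varepsilon m_j)\le C2^{-aj}$.*

*Proof.* Write $f(X_t)-Pf=d_t+r_t$, where $r_t=E[f(X_t)\mid X_s,\ s\le t-2^j]-Pf$. As in Lemma 4, $E|r_t|\le4\alpha(2^j)$.

Along each residue class modulo $2^j$, the $d_t$ are martingale differences bounded by $1$. Each class has at least $J^2$ elements in $\{1,\dots,m_j\}$. Apply Azuma's inequality to each class, and Markov's inequality to $\sum_t|r_t|$. The probability in question is at most
$$
2^{j+1}e^{-\varepsilon^2J^2/8}+8A2^{-aj}/\varepsilon .
$$
For large $J$, the first term is at most $2^{-aJ}$. ∎

*Proof of Theorem 3(i).* For an interval $I$, define a vector $Z_I\in[0,1]^{\mathcal F}$ by
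$$
Z_I(f)=\Big(\Big|\frac1{|I|}\sum_{t\in I}f(X_t)-Pf\Big|-\varepsilon\Big)_+ .
$$
An interval $I$ of length $m_{j+1}$ consists of two intervals $I',I''$ of length $m_j$, separated by $2^j$ points. Since $z\mapsto(|z|-\varepsilon)_+$ is convex,
$$
Z_I\le\tfrac12(Z_{I'}+Z_{I''})+J^{-2}. \tag{5}
$$

Let $q=J^{3/2}$. We construct numbers $M_j$ and, for each interval $I$ of length $m_j$, a vector $Y_I$ such that
$$
0\le Y_I\le Z_I,\qquad \sum_fY_I(f)^q\le M_j,\qquad E\max_f\big(Z_I(f)-Y_I(f)\big)\le\frac{2j}{J^2}. \tag{6}
$$
The vector $Y_I$ is a function of the observations in $I$, and the same function is used for all intervals of that length. For $j=0$, take $Y_I=Z_I$ and $M_0=p$.

Suppose that level $j<J$ has been constructed, and let $I,I',I''$ be as in (5). The vectors $Y_{I'}^{q/2}$ and $Y_{I''}^{q/2}$ have the same law, and their Euclidean norms are at most $\sqrt{M_j}$. By Cauchy–Schwarz and Lemma 6,
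$$
\big(EY_{I'}(f)^{q/2}\big)^2\le\mathbb P\big(Z_{I'}(f)>0\big)\,EY_{I'}(f)^q\le C2^{-aj}\,EY_{I'}(f)^q .
$$
Lemma 2 now gives
$$
E\sum_f\big(Y_{I'}(f)Y_{I''}(f)\big)^{q/2}\le C2^{-aj}M_j+24\alpha(2^j)M_j .
$$
Put $\bar Y=(Y_{I'}+Y_{I''})/2$ and apply Lemma 5 with $\kappa=2^{-aj}$. For a constant $C_2$ independent of $j$ and $J$,
$$
E\sum_f\bar Y(f)^q\le C_2e^{a^2\sqrt J}\,2^{-aj}M_j .
$$

Define $M_{j+1}=J^2C_2e^{a^2\sqrt J}2^{-aj}M_j$. Set $Y_I=\min(\bar Y,Z_I)$ if $\sum_f\bar Y(f)^q\le M_{j+1}$, and $Y_I=0$ otherwise. The first two conditions in (6) hold by construction.

The second alternative has probability at most $J^{-2}$, by Markov's inequality, and on it $Z_I-Y_I\le1$. On the first alternative, (5) gives
$$
Z_I-Y_I=(Z_I-\bar Y)_+\le\tfrac12(Z_{I'}-Y_{I'})+\tfrac12(Z_{I''}-Y_{I''})+J^{-2}.
$$
Taking maxima and expectations proves the third condition at level $j+1$.

At the top level, the assumption on $p$ implies that, for large $J$,
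$$
\lg M_J=\lg p-\frac a2J(J-1)+O(J^{3/2})\le-\frac{\zeta a}4J^2 .
$$
Thus $\max_fY_I(f)\le M_J^{1/q}\le2^{-\zeta a\sqrt J/4}$, and (6) gives
$$
D_{m_J}(\mathcal F)\le\varepsilon+\frac2J+2^{-\zeta a\sqrt J/4}.
$$
Cutting $\{1,\dots,n\}$ into blocks of length $m_J$ and a remainder shows that $D_n(\mathcal F)\le D_{m_J}(\mathcal F)+m_J/n$. Hence $\limsup\bar D(n,p)\le\varepsilon$, and $\varepsilon$ was arbitrary. ∎

### C.4 Proof of Lemma 1

*Construction.* Choose $a''\in(a,a')$. For integers $i,\ell\ge1$, let
$$
W(i)=c_0\,2^{-(a''/2)\lg^2(i+2)},\qquad w(\ell)=W(\ell)-W(\ell+1),
$$
where $c_0$ is chosen so that $\sum_iW(i)=\log2$. Let $\Pi$ be a Poisson process on the nonempty finite intervals of $\mathbb Z$, with intensity $\nu(\{I\})=w(|I|)$. Set $\xi^0_t=0$ if some interval of $\Pi$ contains $t$, and $\xi_t^0=1$ otherwise.

This process is stationary. The intervals with a given left end and length at least $i$ have total intensity $W(i)$. Hence the number of intervals containing $0$ has mean $\sum_iW(i)=\log2$, and $\mathbb P(\xi^0_0=1)=1/2$. Similarly,
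$$
\mathbb P(\xi^0_1=\dots=\xi^0_n=0)\ge1-e^{-W(n)}\ge W(n)/2. \tag{7}
$$

*Linear statistics.* Fix $k\ge1$. Call $I\cap(-\infty,0]$ the past trace of $I$, and $I\cap[k,\infty)$ its future trace. Let $\mathcal H_-\subset L_2(\nu)$ consist of the functions of the past trace that vanish on the empty trace and on all but finitely many others. Define $\mathcal H_+$ in the same way from future traces.

The intervals with both traces nonempty are $[1-i,k+j-1]$, for $i,j\ge1$. The past trace $[1-i,0]$ has intensity $W(i)$, and the future trace $[k,k+j-1]$ has intensity $W(j)$. By Cauchy–Schwarz, all $g\in\mathcal H_-$ and $h\in\mathcal H_+$ satisfy
$$
|\langle g,h\rangle_\nu|\le\kappa\|g\|_\nu\|h\|_\nu,\qquad \kappa^2:=\sum_{i,j\ge1}\frac{w(i+j+k-1)^2}{W(i)W(j)}. \tag{8}
$$

Put $\ell=i+j+k-1$, so that $\ell\ge i+j$. The function $\psi=\lg^2$ is increasing and concave on $[3,\infty)$. Therefore $\psi(i+2)+\psi(j+2)\le2\psi((\ell+4)/2)$. Since $\psi(\ell+2)-\psi((\ell+4)/2)=2\lg\ell+O(1)$, we obtain
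$$
\frac{W(\ell)^2}{W(i)W(j)}\le C\ell^{-2a''}.
$$
Also,
$$
w(\ell)\le W(\ell)\log\frac{W(\ell)}{W(\ell+1)}\le CW(\ell)\frac{\log(\ell+2)}\ell .
$$
Each value of $\ell$ arises from at most $\ell$ pairs $(i,j)$. It follows that
$$
\kappa^2\le C\sum_{\ell>k}\ell^{-1-2a''}\log^2(\ell+2)\le Ck^{-2a}. \tag{9}
$$

*General statistics.* For $g\in\mathcal H_-\cup\mathcal H_+$, define
$$
\mathcal E(g)=e^{-\int g\,d\nu}\prod_{I\in\Pi}(1+g(I)).
$$
The Poisson generating function gives $E\,\mathcal E(g)=1$ and $E\,\mathcal E(g)\mathcal E(h)=e^{\langle g,h\rangle_\nu}$. For a finite combination $F=\sum_i\lambda_i\mathcal E(g_i)$, put $F_d=\sum_i\lambda_ig_i^{\otimes d}$. Expanding the exponential shows that any two such combinations satisfy
$$
\mathrm{Cov}(F,G)=\sum_{d\ge1}\frac{\langle F_d,G_d\rangle}{d!}. \tag{10}
$$

Let $Q_\pm$ be the orthogonal projections onto the closures of $\mathcal H_\pm$. By (8), $\|Q_-Q_+\|\le\min(\kappa,1)$. Every tensor power of $Q_-Q_+$ therefore has norm at most $\kappa$. If $F$ is built from $\mathcal H_-$ and $G$ from $\mathcal H_+$, then $|\langle F_d,G_d\rangle|\le\kappa\|F_d\|\|G_d\|$ for all $d\ge1$. By (10) and Cauchy–Schwarz,
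$$
|\mathrm{Cov}(F,G)|\le\kappa\sqrt{\mathrm{Var}F\cdot\mathrm{Var}G}.
$$

The numbers $N_x$ of intervals with a given nonempty past trace $x$ are independent Poisson variables. Up to constant factors, the variables $\mathcal E(g)$ with $g\in\mathcal H_-$ are the finite products $\prod_xz_x^{N_x}$, with $z_x\in\mathbb R$. These span a dense subspace of $L_2(\sigma(N_x:x))$. For finitely many counts this follows from the uniqueness of power series, and in general from martingale convergence. The same holds for the future.

Since $(\xi^0_t)_{t\le0}$ and $(\xi^0_t)_{t\ge k}$ are functions of the past and future counts respectively, (9) shows that $\xi^0$ has $\rho(k)\le\kappa\le Ck^{-a}$.

*Subsampling.* Choose an integer $R\ge1$ with $CR^{-a}\le A$, and put $\xi_t=\xi^0_{Rt}$. Then $\rho(k)\le Ak^{-a}$. By (7) and $a''<a'$,
$$
\mathbb P(\xi_1=\dots=\xi_n=0)\ge W(Rn)/2\ge c\,2^{-(a'/2)\lg^2n}.
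$$
This completes the proof. ∎

### C.5 Proofs of Theorem 3(ii) and Theorem 4

*Proof of Theorem 3(ii).* Let $X_t\in\{0,1\}^p$ consist of $p$ independent copies of the process in Lemma 1, with $a'=(1+\zeta/2)a$. The mixing assumption holds by (F3). Let $\mathcal F$ be the class of coordinate functions.

The probability that no coordinate vanishes throughout $\{1,\dots,n\}$ is at most $\exp(-cp\,2^{-(a'/2)\lg^2n})$, which tends to zero. A coordinate that does vanish has sample mean $0$ and expectation $1/2$. ∎

*Proof of Theorem 4.* For $l\ge1$ and $j\le p_l$, take independent copies $(\xi_{t,l,j})_t$ of the process in Lemma 1, with $a'=2a$. Let $(\tau_t)$ be an independent i.i.d. sequence with $\mathbb P(\tau_t=l)=2^{-l}$ for $l\geq1$. The process $X_t=(\tau_t,(\xi_{t,l,j})_{l,j})$ satisfies the mixing assumption by (F3). Define
$$
f_{l,j}(X_t)=\mathbf 1\{\tau_t=l\}\,\xi_{t,l,j}.
$$

Each function with first index at most $l$ forms a bracket by itself. All the others lie in the bracket $[0,\mathbf 1\{\tau>l\}]$, which has width $2^{-l}$. This proves the bound on $N(2^{-l})$.

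If $\lg p_l\ge a\lg^2n$, then with probability at least $1-e^{-c}$ some $j\le p_l$ has $\xi_{t,l,j}=0$ for all $1\le t\le n$. The function $f_{l,j}$ then has sample mean $0$ and expectation $2^{-l-1}$. ∎

## Appendix D. Further comments

**Scope.** The lower bounds concern the worst class of a given size or entropy. A particular class, such as a Hilbert ellipsoid, may behave much better. The upper bounds assume bounded functions and use bracketing. They do not cover every VC class, since the bracketing numbers of a VC class can grow arbitrarily fast [22].

**Remaining questions.** For $a>1$, Theorems 2 and 4 place the boundary of the Donsker property at entropy $\gamma\log^2(1/\varepsilon)$. The property holds for small $\gamma$ and can fail for large $\gamma$, but we have not determined the critical value. We also do not know whether $\sum_k\alpha(k)<\infty$ can replace the condition $a>1$ in Proposition 2.
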